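# Diverse Dictionary Learning by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $X=g(Z)$ is observed, many latent representations fit equally well. The main theorem of Zheng, Li, Fan, Wilson and Zhang (2026a) says that an estimator with a sparse Jacobian still separates the intersection, symmetric difference and complements of the latent sets behind two groups of observations. We prove it by comparing the dimensions of nested subspaces. One equivalence gives all three clauses, with no matching theorem or determinant expansion. The theorem's phrase "is not a function of" needs care. We prove every clause as worded, under the original hypotheses. The original proof also asserts that the corresponding partial derivatives vanish. We prove this for the intersection and the complements. For the symmetric difference it is false, even with independent Gaussian latents, and we determine the dependency structures for which it is guaranteed.

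## 1 Introduction

Nonlinear dictionary learning seeks the latent variables $Z$ behind observations $X=g(Z)$. The distribution of $X$ does not determine them, even if they are independent (Hyvärinen & Pajunen, 1999).

One remedy is to prefer models with few dependencies. Lachapelle et al. (2022) applied this principle to latent mechanisms, and Zheng et al. (2022) to the Jacobian of $g$. Lachapelle & Lacoste-Julien (2022) and Lachapelle et al. (2024) described the ambiguity that remains for arbitrary mechanism graphs. Zheng et al. (2026a), cited below as DDL, state a guarantee in terms of set operations. Related guarantees cover the latents behind tasks and actions (Zheng et al., 2026b; Cheng et al., 2026).

The proofs we know in this line share a plan. They extract a permutation from the nonzero entries of an invertible matrix, use it to match two supports, and translate the match back into zeros of the matrix. This raises two questions:

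- *Can the guarantee be proved without extracting that permutation?*
- *How strong a separation do the hypotheses give?*

For the first, we attach two subspaces to each observed variable, spanned by the gradients of its true and of its estimated latent parents. The nonlinearity assumption puts the first inside the second. Sparsity says that the second family has no larger total dimension. So the subspaces coincide, and DDL's main theorem can be read off (Thm. 1).

For the second, the separation is triangular. Shared latents are recovered without contamination from private ones, while private latents are recovered only given the shared ones (Prop. 1). This cannot be improved in general (Thm. 3). In particular, **if DDL's theorem is read as asserting vanishing derivatives in all three clauses, it is false**.

## 2 Background and Problem Setup

As in DDL, a model $\theta=(g,p_Z)$ generates $X=g(Z)$, where $g:\mathbb R^{d}\to\mathbb R^{d_x}$ is a $C^2$ diffeomorphism onto its image. We write $\theta\sim_{\rm obs}\hat\theta$ when a second model $\hat\theta=(\hat g,p_{\hat Z})$ gives $X$ the same law.

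**Connection between two models.** Let $\theta\sim_{\rm obs}\hat\theta$ and $p_Z>0$. The two representations of $X$ are related by $Z=\psi(\hat Z)$, where $\psi=g^{-1}\circ\hat g$ is a diffeomorphism between open sets (Appx. B.1 checks this standard fact). Its Jacobian $h=D\psi$ is invertible at every point, and

$$D\hat g=Dg\,h,\qquad h_{ij}=\partial Z_i/\partial\hat Z_j .$$

**Structure.** The support of a vector- or matrix-valued function is the set of positions where it is not identically zero, and $\|\cdot\|_0$ is the size of that set. Gradients are row vectors.

**Definition 1 (Latent index sets).** Let $I_k=\operatorname{supp}\nabla g_k$, and let $I_K=\bigcup_{k\in K}I_k$ for $K\subseteq[d_x]$. The *footprint* of $Z_i$ is $C_i=\{k:i\in I_k\}$. Define $\hat I_k,\hat I_K,\hat C_j$ from $\hat g$ in the same way.

Thus $\|Dg\|_0=\sum_k|I_k|$ and $\|D\hat g\|_0=\sum_k|\hat I_k|$.

## 3 Theory

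We first fix the meaning of the guarantee (Sec. 3.1). We then state the main theorem (Sec. 3.2), its implications (Sec. 3.3) and its limits (Sec. 3.4). *Appx. A contains the proofs. The proof of the main theorem, Appx. A.1, uses none of the other numbered results.*

### 3.1 Characterization of the guarantee

**Definition 2 (Set-theoretic indeterminacy; DDL).** Write $\theta\sim_{\rm set}\hat\theta$ if every pair $K,V\subseteq[d_x]$ admits a permutation $\pi$ of $[d]$ under which $Z_i$ is not a function of $\hat Z_{\pi(j)}$ in each of these cases:

- (i) *Intersection:* $i\in I_K\cap I_V$ and $j\in I_K\Delta I_V$.
- (ii) *Symmetric difference:* $i\in I_K\Delta I_V$ and $j\in I_K\cap I_V$.
- (iii) *Complement:* one of $i,j$ lies in $I_K\setminus I_V$ and the other in $I_V\setminus I_K$.

The phrase "is not a function of" has two possible senses.

**Definition 3.** Let $J\subseteq[d]$. We call $Z_i$ *expressible by* $\hat Z_J$ if $Z_i=f(\hat Z_J)$ for some function $f$. We call $Z_i$ *free of* $\hat Z_J$ if $h_{ij}\equiv0$ for all $j\in J$.

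A function of $\hat Z_J$ has zero derivative in the other coordinates, so

$$Z_i\text{ is expressible by }\hat Z_J\ \Longrightarrow\ \text{row }i\text{ of }h\text{ is supported in }J. \tag{1}$$

This also holds if $Z_i=f(\hat Z_J)$ only almost surely (Appx. B.1). Since no row of $h$ is zero, "free of" implies "not expressible by".

**Remark 1 (Which sense?).** "Not expressible by" is the literal sense, and we use it for $\sim_{\rm set}$. Alone it is weak, since by (1) any $\pi$ with $h_{i,\pi(i)}\not\equiv0$ for all $i$ would serve. DDL's proof aims at "free of". We therefore prove "free of" for both clauses where it is true. For the remaining clause we exclude expressibility by the entire shared block. We also require $\pi$ to match the index sets of the two models.

### 3.2 Generalized identifiability

The hypotheses below are those of DDL's Theorem 1.

**Assumption 1 (Sufficient nonlinearity; DDL).** Let $H$ be a constant matrix with the same support as $h$. For each $k\in[d_x]$ there are $|I_k|$ points $z$ whose gradients $\nabla g_k(z)$ are linearly independent and satisfy $\operatorname{supp}(\nabla g_k(z)H)\subseteq\hat I_k$.

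**Theorem 1 (Generalized identifiability).** *Let $\theta\sim_{\rm obs}\hat\theta$. Suppose that Assumption 1 holds, that $p_Z>0$ on $\mathbb R^d$, and that $\|D\hat g\|_0\le\|Dg\|_0$. Then for all $K,V\subseteq[d_x]$ there is a permutation $\pi$ with $\pi(I_K)=\hat I_K$ and $\pi(I_V)=\hat I_V$. For every such $\pi$:*

- *in cases (i) and (iii), $Z_i$ is free of $\hat Z_{\pi(j)}$;*
- *in case (ii), $Z_i$ is not expressible even by the whole block $\hat Z_{\pi(I_K\cap I_V)}$.*

*In particular, $\theta\sim_{\rm set}\hat\theta$. The conclusions also hold with the two models exchanged and $\pi^{-1}$ in place of $\pi$.*

The last sentence covers the reverse direction, which DDL mentions in a footnote. The same subspaces also yield DDL's Theorem 2.

**Theorem 2 (Structure identifiability).** *Under the hypotheses of Theorem 1, a single permutation satisfies $\pi(I_k)=\hat I_k$ for all $k$. It therefore serves in Theorem 1 for all $K,V$ at once.*

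**Connection to the literature.** The first step of our proof is the spanning argument of Lachapelle et al. (2022) and Zheng et al. (2022). The zero pattern we obtain is the analogue, for decoders, of the one found by Lachapelle & Lacoste-Julien (2022). Our simplification is to apply sparsity directly to dimensions, before any coordinates have been paired. Appx. B.2 compares the arguments.

### 3.3 Implications for shared and private latents

**Proposition 1 (Triangular separation).** *In Theorem 1, group the rows of $h$ as $I_K\cap I_V$, $I_K\setminus I_V$, $I_V\setminus I_K$ and the rest, and group the columns by their images under $\pi$. Then*

$$h=\begin{pmatrix}\bullet&0&0&0\\ *&\bullet&0&0\\ *&0&\bullet&0\\ *&*&*&\bullet\end{pmatrix},$$

*with each block $\bullet$ invertible at every point. If $g$ and $\hat g$ have the same image, then $Z_B$ and $\hat Z_{\pi(B)}$ are related by a diffeomorphism for each $B\in\{I_K,\ I_V,\ I_K\cap I_V\}$.*

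**Interpretation.** When the images agree, the estimated shared block carries exactly the information in the true one. So if the true private and shared latents are statistically independent, the true private latents are also independent of the estimated shared block. This is a statistical form of clause (ii). Similar block recovery statements appear in Zheng et al. (2026b) and Cheng et al. (2026).

### 3.4 From triangular to diagonal

The derivative form of clause (ii) would erase the stars in the second and third rows above. Whether that is guaranteed depends only on the footprints. Call $\hat\theta$ *admissible* for $\theta$ if the pair satisfies the hypotheses of Theorem 1.

**Theorem 3 (Sharpness).** *Fix $\theta$ with $p_Z>0$ such that each $\nabla g_k$ takes $|I_k|$ linearly independent values.*

*(a) Definition 2 holds in the sense "free of" for every admissible $\hat\theta$ if and only if there is no pair with $C_i\subsetneq C_j$. If such a pair exists, then for some admissible $\hat\theta$ and some $K,V$, clause (ii) fails in this sense under every permutation.*

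*(b) The Jacobian $h$ is diagonal up to a fixed column permutation for every admissible $\hat\theta$ if and only if there is no pair $i\ne j$ with $C_i\subseteq C_j$.*

**Connection to structural conditions.** The condition in (b) says that $\bigcap_{k\in C_i}I_k=\{i\}$ for all $i$. This is the structural sparsity of Zheng et al. (2022), who proved its sufficiency. DDL's Theorem 3 claims element-wise recovery under a weaker condition, called sufficient diversity. Part (b) refutes that claim.

**Example 1.** Let $Z$ be standard Gaussian and $g(z)=(\sinh z_1,\ \sinh z_1+\sinh z_2)$. Then $I_1=\{1\}$ and $I_2\setminus I_1=\{2\}$, so the two latents meet the third and first alternatives of sufficient diversity, respectively. But $C_2\subsetneq C_1$, and the model given by $Z=(\hat Z_1,\ \hat Z_1+\hat Z_2)$ is admissible (Appx. A.4).

This does not conflict with Zheng et al. (2026c), who allow nested footprints but restrict the ambiguity to orthogonal maps.

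## 4 A Gaussian Counterexample

DDL's proof infers the vanishing derivatives in clause (ii) from independence between latents. Independence is not among the hypotheses, and the following example shows that adding it for both models would not help.

**Setup.** Let $Z\sim\mathcal N(0,\mathrm{Id}_3)$. Write $u_m=\sinh z_m$, $c=\cos\hat z_1$ and $s=\sin\hat z_1$, and put

$$g(z)=(u_1,\ u_1+u_2+u_3,\ u_1+u_2-u_3),\qquad \psi(\hat z)=(\hat z_1,\ c\hat z_2-s\hat z_3,\ s\hat z_2+c\hat z_3).$$

Both maps are diffeomorphisms of $\mathbb R^3$. Set $\hat g=g\circ\psi$ and $\hat Z=\psi^{-1}(Z)$. With $z=\psi(\hat z)$,

$$h=\begin{pmatrix}1&0&0\\-z_3&c&-s\\ z_2&s&c\end{pmatrix}.$$

The map $\psi$ preserves norm and volume, so $\hat Z$ is also standard Gaussian. Measure-preserving rotations of this kind go back to Hyvärinen & Pajunen (1999).

**The hypotheses hold.** We have $I_1=\{1\}$ and $I_2=I_3=\{1,2,3\}$. The estimated sets are the same, because $\hat g_1=\sinh\hat z_1$ and $D\hat g(0)=Dg(0)$. The three functions $\cosh z_m$ are linearly independent, so each $\nabla g_k$ takes $|I_k|$ independent values. Take any $H$ with the support of $h$. The inclusion in Assumption 1 holds for $k=1$ by the first row of $H$, and it is no restriction for $k=2,3$.

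**The derivative claim fails.** For $K=\{1\}$ and $V=\{2\}$, clause (ii) in the sense "free of" requires $h_{2,\pi(1)}\equiv0$. No entry in the second row of $h$ vanishes identically.

## 5 Conclusion

Generalized identifiability rests on the fact that nested subspaces of equal dimension coincide. This proves DDL's main theorem as worded, with vanishing derivatives in two of its three clauses. The derivative form of the remaining clause is guaranteed exactly when no footprint is strictly contained in another. We have kept Assumption 1, which constrains the estimated model as well as the true one. Replacing it by a condition on the true model alone is a separate problem.

## References

- J. Cheng, J. Tang, F. Feng, H. I. Christensen, Y. Zheng (2026). CausalWAM: Learning the causes of actions in world action models. arXiv:2610.42096.
- A. Hyvärinen, P. Pajunen (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12(3), 429–439.
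- S. Lachapelle, S. Lacoste-Julien (2022). Partial disentanglement via mechanism sparsity. arXiv:2207.07732.
- S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, S. Lacoste-Julien (2022). Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*. arXiv:2107.10098.
- S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, S. Lacoste-Julien (2024). Nonparametric partial disentanglement via mechanism sparsity: Sparse actions, interventions and sparse temporal dependencies. arXiv:2401.04890.
- Y. Zheng, I. Ng, K. Zhang (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*. arXiv:2206.07751.
- Y. Zheng, Z. Li, S. Fan, A. G. Wilson, K. Zhang (2026a). Diverse dictionary learning. *ICLR*. arXiv:2604.17568.
- Y. Zheng, F. Feng, Y. Li, S. Xie, K. Murphy, K. Zhang (2026b). From generalist to specialist representation. arXiv:2605.12733.
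- Y. Zheng, D. Klindt, R. Balestriero, B. Schölkopf (2026c). DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Fix any point. The rows $a_1,\dots,a_d$ of $h$ at that point form a basis, as do the standard row vectors $e_1,\dots,e_d$. Put

$$W_K=\operatorname{span}\{a_i:i\in I_K\},\qquad \hat W_K=\operatorname{span}\{e_j:j\in\hat I_K\},$$

and write $W_k,\hat W_k$ when $K=\{k\}$.

The $|I_k|$ independent gradients in Assumption 1 are supported in $I_k$, so every $e_i$ with $i\in I_k$ is a linear combination of them. Hence the row $e_iH$ is supported in $\hat I_k$, and so is $a_i$. Thus $W_k\subseteq\hat W_k$. Sparsity says that $\sum_k\dim\hat W_k\le\sum_k\dim W_k$, so every one of these inclusions is an equality. Adding the subspaces over $k\in K$ gives

$$W_K=\hat W_K\qquad\text{for every }K. \tag{2}$$

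Taking dimensions in (2) for $K$, $V$ and $K\cup V$ shows that the Venn diagrams of $(I_K,I_V)$ and $(\hat I_K,\hat I_V)$ have regions of the same sizes. So $\pi$ exists. Since the $a_i$ are independent, (2) also gives

$$i\in I_K\iff\operatorname{supp}a_i\subseteq\hat I_K, \tag{3}$$

and likewise for $V$.

In cases (i) and (iii), one of $I_K,I_V$ contains $i$ but not $j$, so (3) gives $h_{i,\pi(j)}=0$ at our arbitrary point. In case (ii), one of $I_K,I_V$ omits $i$, so by (3) the row $a_i$ is not supported in $\hat I_K\cap\hat I_V=\pi(I_K\cap I_V)$. By (1), $Z_i$ is not expressible by that block.

Finally, (2) is symmetric in the two bases, and the coordinates of $e_j$ in the basis $(a_i)$ form row $j$ of $h^{-1}$. So the same conclusions hold with the models exchanged. ∎

### A.2 Proof of Theorem 2

For nonempty $T\subseteq[d_x]$, the space $\bigcap_{k\in T}W_k$ has basis $\{a_i:C_i\supseteq T\}$, and $\bigcap_{k\in T}\hat W_k$ has basis $\{e_j:\hat C_j\supseteq T\}$. By (2),

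$$\#\{i:C_i\supseteq T\}=\#\{j:\hat C_j\supseteq T\}.$$

For $T=\emptyset$ both sides equal $d$. Downward induction on $T$, subtracting the counts for strict supersets, gives $\#\{i:C_i=T\}=\#\{j:\hat C_j=T\}$. So some permutation satisfies $\hat C_{\pi(i)}=C_i$ for all $i$, which means that $\pi(I_k)=\hat I_k$ for all $k$. ∎

### A.3 Proof of Proposition 1

The zero blocks are given by (3). The diagonal blocks are square, and they are invertible because $h$ is invertible and block triangular.

If the images agree, $\psi$ is a diffeomorphism of $\mathbb R^d$. By (3), $\psi_B$ has zero derivative in every coordinate outside $\pi(B)$, so it depends only on $\hat z_{\pi(B)}$. By symmetry, $(\psi^{-1})_{\pi(B)}$ depends only on $z_B$. The two induced maps of $\mathbb R^{|B|}$ are $C^2$ and inverse to each other. ∎

### A.4 Proof of Theorem 3

*Sufficiency.* Take $\pi$ from Theorem 2, and suppose $h_{i,\pi(j)}\not\equiv0$. For every $k\in C_i$, (3) gives $\pi(j)\in\hat I_k$, that is, $k\in C_j$. So $C_i\subseteq C_j$.

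Under the condition in (b), this forces $i=j$. Under the condition in (a), it forces $C_i=C_j$, so $i$ and $j$ lie in the same region of every Venn diagram. Definition 2 concerns only pairs from different regions, so all three clauses hold in the sense "free of".

*Necessity.* Suppose $C_i\subseteq C_j$ with $i\ne j$. Let $A$ be the identity matrix with an extra $1$ in position $(i,j)$. Put $\hat g(\hat z)=g(A\hat z)$ and $\hat Z=A^{-1}Z$, so that $\theta\sim_{\rm obs}\hat\theta$ and $h\equiv A$.

Right multiplication by $A$ adds column $i$ of $Dg$ to column $j$. As $C_i\subseteq C_j$, the support does not grow. Assumption 1 holds with $H=A$, because $\nabla g_k(z)A=\nabla\hat g_k(A^{-1}z)$ at every point. Hence $\hat\theta$ is admissible. Row $i$ of $h$ has two nonzero entries, which proves (b).

If $C_i\subsetneq C_j$, choose $v\in C_j\setminus C_i$, and take $K=[d_x]$ and $V=\{v\}$. Since $Dg$ has full column rank, $I_K=[d]$. The intersection is therefore $I_v$, which contains $j$. The symmetric difference is $[d]\setminus I_v$, which contains $i$.

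In the sense "free of", clause (ii) needs $|I_v|$ columns of $A$ that vanish on all rows outside $I_v$. Only the $|I_v|-1$ columns indexed by $I_v\setminus\{j\}$ do so. No permutation works, which proves (a). ∎

## Appendix B. Additional Discussion

### B.1 The change of variables

DDL takes the existence of $\psi$ for granted, and Assumption 1 already refers to its Jacobian. For completeness we verify it.

Let $\hat M=\hat g(\mathbb R^d)$ and $U=g^{-1}(\hat M)$. Observational equivalence gives $\Pr(Z\in U)=1$. Since $p_Z>0$, the set $U$ is dense, so $g$ maps into the closure of $\hat M$. An embedded submanifold is open in its closure, so $U$ is open.

On $U$, the map $\phi=\hat g^{-1}\circ g$ is injective and $C^2$. The identity $Dg=D\hat g\,D\phi$ shows that $D\phi$ is invertible. So $\phi$ is a diffeomorphism onto an open set $\hat U$, and $\psi$ is its inverse. The variable $\hat Z=\phi(Z)$ has law $p_{\hat Z}$ and a positive density on $\hat U$.

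For the almost sure form of (1), suppose $\psi_i(\hat z)=f(\hat z_J)$ almost everywhere on $\hat U$. On an open box in $\hat U$, write $\hat z=(u,w)$ with $u=\hat z_J$. Then $\psi_i(u,w)=\psi_i(u,w')$ for almost all $(u,w,w')$, and hence for all of them by continuity. So the derivatives in $w$ vanish.

### B.2 Comparison with earlier proofs

After the common spanning step, the arguments differ as follows.

| Task | Earlier arguments | Appx. A.1 |
|---|---|---|
| Prepare to use sparsity | Find a permutation inside the support of $h$, by Hall's theorem (DDL) or the Leibniz formula (Lachapelle et al., 2022; Zheng et al., 2022), and use it to embed one support in the other | Not needed |
| Use sparsity | Equate the two supports | Equate the two subspaces |
| Obtain the clauses | Return from the supports to $h$, in DDL by a separate argument for each case | Read (3) in its two directions |
| Reverse the roles | Use a group property (Lachapelle & Lacoste-Julien, 2022) or invert a block triangular matrix (Cheng et al., 2026) | (2) is already symmetric |

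The inequality $|\hat I_k|\ge|I_k|$ is stated by Zheng et al. (2026b) and Cheng et al. (2026), whose proof sketches also pass through a permutation of the supports. Describing the ambiguity by preserved coordinate subspaces is an idea of Lachapelle et al. (2024). As we recall, they also compare dimensions, in order to show that such maps are closed under inversion. Here the comparison of dimensions carries the whole proof, and the permutation only labels the regions at the end.
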